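# Balanced Placement and Scheduling of Noisy Sensors without Submodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider monitoring a Gaussian phenomenon with battery-powered sensors. The task is to choose at most $m$ locations and divide them among $k$ time slots, so that the worst slot predicts the phenomenon as well as possible. Existing approximation algorithms for this balanced problem need a submodular objective, but the reduction in prediction variance is generally not submodular.

We determine the approximability of the problem for arbitrary covariances, assuming independent Gaussian sensor noise that accounts for at least a fraction $\lambda$ of the variance of each reading. For every fixed $\varepsilon>0$, we give a polynomial-time algorithm whose worst slot attains $(1-\varepsilon)\lambda$ times the optimal variance reduction, and at most $(1+\varepsilon)/\lambda$ times the optimal mean squared error. The numbers $k$ and $m$ are part of the input, and neither is relaxed. Unless P = NP, both factors are optimal for every fixed $\lambda$, even when all sensors are already placed. We also bound the approximability of network lifetime, allowing a factor $1+\varepsilon$ in the error requirement. These bounds match, up to rounding, when $1/\lambda$ is an integer.

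**Keywords:** Sensor networks, Gaussian processes, max-min allocation, approximation algorithms

## 1 Introduction

A network that estimates road speeds or temperatures lasts longer if its sensors take turns. With $k$ groups activated in rotation, the batteries last $k$ times as long, but every group must predict the whole field on its own. Krause, Rajagopal, Gupta and Guestrin (2008) formalized the joint choice of locations and groups as the SPASS problem. Their algorithm, eSPASS, guarantees $1/6$ of the optimal quality in the worst slot, provided that quality is monotone and submodular.

Their motivating objective, the reduction in prediction variance, is known to be submodular only under additional conditions on the covariance. A sensor that says nothing about the target can be valuable because it measures a disturbance affecting other sensors. Later improvements to the ratio $1/6$ still require submodularity. Work on weak submodularity covers variance reduction, but controls a single set rather than the worst of many disjoint sets.

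In this paper, we find the best possible guarantee for balanced variance reduction, with no assumption on the covariance of the phenomenon. It is governed by the *noise share* $\lambda=1/(1+\mathrm{SNR})$, where SNR is the largest signal-to-noise ratio of one sensor. For a single slot, the factor $\lambda$ is already visible in a standard sampling calculation. Our main result is that it can be attained in all slots at once, however many there are.

Our main contributions, all for Gaussian models with independent noise, are:

- An algorithm, vSPASS, with ratio $(1-\varepsilon)\lambda$ for the worst variance reduction and $(1+\varepsilon)/\lambda$ for the worst error (Theorem 4.1). To our knowledge, these are the first guarantees for the balanced problem that depend only on the noise level.
- Matching NP-hardness results, which hold for scheduling alone (Theorem 4.9).
- An algorithm that finds $\lfloor k^*/\lceil1/\lambda\rceil\rfloor$ slots, where $k^*$ is the optimal lifetime, while exceeding the error requirement by a factor of at most $1+\varepsilon$. Finding $(\lambda+\varepsilon)k^*$ such slots is NP-hard (Theorem 5.1).

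The degree of the polynomial running time depends only on $\varepsilon$, but is very large. We make no claim of practical efficiency.

## 2 Problem Statement

### 2.1 Prediction from noisy sensors

Let $\mathcal V$ be a set of $n$ locations and $\theta$ a standard Gaussian vector. A sensor at $i$ reads $Y_i=\langle v_i,\theta\rangle+\xi_i$, where the $\xi_i$ are centered Gaussians, independent of each other and of $\theta$. We wish to predict $Z^\top\theta$ for a given nonzero matrix $Z$. This describes any Gaussian field with any finite list of targets, such as its values at all locations. Norms and inner products of matrices are Frobenius unless stated otherwise.

We assume $\operatorname{Var}\xi_i\ge\lambda\operatorname{Var}Y_i$ for all $i$, with $0<\lambda<1$. After scaling each reading and moving its excess noise into a new coordinate of $\theta$, we have
$$\operatorname{Var}\xi_i=\lambda,\qquad \|v_i\|^2=1-\lambda .$$

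For $A\subseteq\mathcal V$ and $\sigma>0$, put $\Sigma_A=\sum_{i\in A}v_iv_i^\top$ and
$$\mathrm{Err}_\sigma(A)=\min_{(u_i)}\Big\{\Big\|Z-\sum_{i\in A}v_iu_i^\top\Big\|^2+\sigma\sum_{i\in A}\|u_i\|^2\Big\}=\operatorname{tr}Z^\top(I+\Sigma_A/\sigma)^{-1}Z. \tag{1}$$
The vector $u_i$ holds the regression coefficients of sensor $i$, one per target. The mean squared error of the best predictor from $A$ is $\mathrm{Err}(A)=\mathrm{Err}_\lambda(A)$. The variance reduction is $F(A)=\|Z\|^2-\mathrm{Err}(A)$.

### 2.2 Simultaneous placement and scheduling

Given $k\le m\le n$, a *schedule* consists of disjoint sets $A_1,\dots,A_k$ with at most $m$ sensors in total. As in Krause et al. (2008), each slot predicts from its own readings. We study
$$F^*=\max_{\text{schedules}}\min_t F(A_t),\qquad \mathrm{Err}^*=\min_{\text{schedules}}\max_t\mathrm{Err}(A_t).$$
The two problems have the same optimal schedules, but an approximation for one need not approximate the other. The case $m=n$ is pure scheduling.

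## 3 A naive randomized algorithm

### 3.1 Guarantee in expectation

We compare against a network whose noise variance is raised from $\lambda$ to $1$. Write $G(A)=\|Z\|^2-\mathrm{Err}_1(A)$ for its variance reduction. Proofs of all numbered results are in the Appendix.

**Lemma 3.1.** *For every $A$, we have $G(A)\ge\lambda F(A)$ and $\mathrm{Err}_1(A)\le\mathrm{Err}(A)/\lambda$.*

The usual convex relaxation of $\mathrm{Err}_1$, for fractional selections $x_i\in[0,1]$, is
$$\Big\|Z-\sum_i v_iw_i^\top\Big\|^2+\sum_i\|w_i\|^2/x_i. \tag{2}$$
Select each sensor independently with probability $x_i$, and give it the coefficient $w_i/x_i$. In the true network, the expected error is
$$\Big\|Z-\sum_i v_iw_i^\top\Big\|^2+\sum_i\big((1-\lambda)(1-x_i)+\lambda\big)\|w_i\|^2/x_i,$$
which is at most (2). The extra noise thus pays for the sampling variance.

### 3.2 Sampling can lead to unbalanced solutions

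Sampling does not protect the worst slot. If $2k$ identical sensors choose slots at random, a constant fraction of the slots stay empty in expectation.

eSPASS repairs such slots by transferring sensors. It relies on the fact that, for a submodular objective, removing a set of small value does little damage. This fails for $F$, even with $\lambda=1/2$. Let the target be $\theta_0$ and let $0<\alpha\le1$. Sensors in $A$ observe $\alpha\theta_0+\theta_1$ and sensors in $B$ observe $\theta_1$, all with noise variance $2$. Then $F(B)=0$ and $F(A)\le\alpha^2$, yet $F(A\cup B)\to1$ as both sets grow.

## 4 The vSPASS algorithm

### 4.1 Algorithm overview

In an optimal schedule, each slot has a bounded number of *heavy* sensors, those with large regression coefficients. The others are *light*. Assigning heavy sensors resembles perfect matching in a hypergraph, and we cannot afford a single exceptional slot.

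We show that the optimal slots fall into a bounded number of groups. Each group is either a lone slot or a large *crowd*. Within a crowd, the heavy sensors deviate from common centers in nearly orthogonal directions, which lets us reassemble them by bipartite matching. The algorithm proceeds as follows.

1. Guess a target value $\tau$. Remove big sensors and normalize.
2. Guess a short description of the groups, called a template.
3. Solve a convex program that assigns sensors fractionally to the groups.
4. Round this assignment.
5. Within each crowd, split the light sensors among the slots, then add the heavy sensors by successive matchings.
6. Return the best schedule over all guesses.

**Theorem 4.1.** *Fix $\varepsilon>0$. For every instance of the model in Section 2, with $k$, $m$ and $\lambda$ part of the input, vSPASS finds in polynomial time a schedule with*
$$\min_tF(A_t)\ge(1-\varepsilon)\lambda F^*\qquad\text{and}\qquad\max_t\mathrm{Err}(A_t)\le\frac{1+\varepsilon}{\lambda}\,\mathrm{Err}^*.$$

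This follows from a stronger statement: we nearly match the best schedule of the noisier network.

**Theorem 4.2.** *Fix $\varepsilon>0$. Given $0<\tau<\|Z\|^2$ such that some schedule has $G(A_t^*)\ge\tau$ for all $t$, one can find in polynomial time a schedule with*
$$F(A_t)\ge\tau-\varepsilon\min\{\tau,\|Z\|^2-\tau\}\quad\text{for all }t.$$

We describe the algorithm in real arithmetic and treat its semidefinite programs as solved exactly. Their variables are bounded and the guarantees have additive slack, so polynomial precision suffices.

### 4.2 Algorithm details

We take $\varepsilon<1$ and prove Theorem 4.2 with $O(\varepsilon)$ in place of $\varepsilon$. Constants in $O(\cdot)$ are absolute, and those in $O_\varepsilon(\cdot)$ depend only on $\varepsilon$.

**Removing big sensors.** Given vectors $b_i$ and a matrix $Z_0$, define
$$H(A,u)=\sum_{i\in A}v_iu_i^\top-Z_0,$$
$$Q(A,u)=\sum_{i\in A}\big(2\langle b_i,u_i\rangle-\|u_i\|^2\big)-\|H(A,u)\|^2,\qquad Q^+(A,u)=Q(A,u)+\sum_{i\in A}\|v_iu_i^\top\|^2 .$$
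Here $Q$ measures quality in the noisier network, and $Q^+$ in the true one.

**Lemma 4.3.** *It suffices to solve the following problem. We are given $Z_0$, a number $\tau_0$, and vectors $b_i$ with $\|b_i\|\le1$. We are promised a schedule and coefficients such that, for all $t$,*
$$Q(A_t^*,u)\ge\tau_0,\qquad \|H(A_t^*,u)\|^2+\sum_{i\in A_t^*}\|u_i\|^2\le1. \tag{3}$$
*We must find a schedule and coefficients with $Q^+\ge\tau_0-O(\varepsilon)$ in every slot.*

**Grouping the slots.** The next lemma supplies the groups. The number of parts depends on neither the dimension nor the number of points, and (ii) holds without exceptions.

**Lemma 4.4.** *For every $\eta\in(0,1)$ there are integers $C,D$ with the following property. Let $(\omega_t)$ be a finite family in the unit ball of a Euclidean space. For each $\mu$ in its convex hull, let $T_\mu$ be a linear map with $\|T_\mu\|\le1$. Then the family has a partition into at most $D$ parts. Each part is a singleton, or has a center $\mu$ in that convex hull such that:*

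1. *(i) the average of $(\omega_t-\mu)(\omega_t-\mu)^\top$ over the part is $\preceq\eta^2I$;*
2. *(ii) $\|T_\mu(\omega_t-\mu)\|\le\eta$ for every member of the part;*
3. *(iii) the average of some $C$ members is within $\eta$ of $\mu$.*

**The convex program.** Let $z_i=(v_i,b_i)$ and $q=\lceil\varepsilon^{-4}\rceil$, and let $\kappa>0$ be sufficiently small in terms of $\varepsilon$. A *template* consists of some number $J$ of groups. Put
$$K=K(J)=\lceil15(J(q+1)+1)^2/\varepsilon\rceil .$$
Each group has a number $N$ of slots, a number $n_0$ of light sensors, a threshold $\delta$, and heavy *positions* $p=1,\dots,\ell$. Position $p$ has a center $\zeta_p=(\nu_p,\beta_p)\in\operatorname{conv}\{z_i\}$ and a nonempty set $I_p$ of eligible sensors. There are two kinds of group.

- A *crowd* has $N\ge K/\kappa^4$, $\delta=\varepsilon^2$ and $\ell\le q$.
- A *lone slot* has $N=1$, $\delta=\varepsilon/K$ and $\ell\le\delta^{-2}$. Each of its positions has $I_p=\{i\}$ and $\zeta_p=z_i$ for some $i$.

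Summing over the groups, we require $\sum N=k$ and $\sum(n_0+\ell N)\le m$.

Each group has its own variables: numbers $x_{ip}\ge0$ for $0\le p\le\ell$, and vectors $w_i$ and $g_1,\dots,g_\ell$. The index $p=0$ stands for light sensors. For each sensor, the sum of its $x$-variables over all groups is at most one. Within a group, write
$$H=\sum_{p\ge1}\nu_pg_p^\top+\frac1N\sum_iv_iw_i^\top-Z_0,\qquad M_p=H-\nu_pg_p^\top,\qquad s_p=\min_{i\in I_p}\|b_i\|^2 .$$
With $p$ ranging over $1,\dots,\ell$ and $0/0=0$, the constraints are
$$\sum_ix_{i0}=n_0,\qquad\sum_ix_{ip}=N,\qquad x_{ip}=0\ \text{ for } i\notin I_p, \tag{C1}$$
$$\|w_i\|\le\delta x_{i0},\qquad\sum_i\|w_i\|^2/x_{i0}\le N,\qquad\|g_p\|\le1,\qquad\|H\|\le2, \tag{C2}$$
$$\sum_ix_{ip}(z_i-\zeta_p)(z_i-\zeta_p)^\top\preceq\kappa^2NI, \tag{C3}$$
$$\|M_p^\top(v_i-\nu_p)\|^2+\big(\nu_p^\top M_p(b_i-\beta_p)\big)^2\le\kappa^2\ \text{ for } i\in I_p, \tag{C4}$$
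$$\sum_p\big(s_p-\|g_p-\beta_p\|^2\big)+\frac1N\sum_i\Big(2\langle b_i,w_i\rangle-\frac{\|w_i\|^2}{x_{i0}}\Big)-\|H\|^2\ge\tau_0-\varepsilon. \tag{C5}$$
Since $H$ and $M_p$ are affine in the variables, this can be written as a semidefinite program.

**Lemma 4.5.** *For fixed $\varepsilon$ and $\kappa$, one can list in polynomial time a set of templates such that, under (3), at least one has a feasible program.*

**Rounding.** We need the variance bound of independent sampling to hold deterministically, for several sums at once, and with leading constant close to one.

**Lemma 4.6.** *Let $x$ assign items fractionally to $R$ roles, so $x_{ir}\ge0$ and $\sum_rx_{ir}=1$. Each role $r$ has vectors $a_{ir}$, an offset $y_r$, and at most two linear functionals of its column $(x_{ir})_i$. In polynomial time one can find a fractional assignment $x'$ that preserves these functionals and satisfies*
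$$\Big\|y_r+\sum_i(x'_{ir}-x_{ir})a_{ir}\Big\|^2\le\|y_r\|^2+(1+\varepsilon)\sum_ix_{ir}(1-x_{ir})\|a_{ir}\|^2$$
*for every $r$. One can also find an integral assignment that differs from $x'$ on at most $15R^2/\varepsilon$ items, lies in the support of $x$, and preserves every integer column sum of $x$.*

Applying this along a binary tree gives a bound independent of the number of slots.

**Lemma 4.7.** *Let each item $i\in S$ have a vector $a_i$ and a number $c_i$, with $\|a_i\|\le\varepsilon^2$ and $|c_i|\le3\varepsilon^2$. Suppose $V=\frac1N\sum_S\|a_i\|^2\le2$ and $\|h\|\le3$. In polynomial time one can partition $S$ into $S_1,\dots,S_N$ so that, for every $t$,*
$$\sum_{S_t}c_i=\frac1N\sum_Sc_i\pm O(\varepsilon),\qquad\sum_{S_t}\|a_i\|^2=V\pm O(\varepsilon),$$
$$\Big\|h+\sum_{S_t}a_i-\frac1N\sum_Sa_i\Big\|^2\le\|h\|^2+V+O(\varepsilon).$$

**Matching heavy sensors.** By (C3), each partly filled slot is compatible with almost all sensors chosen for its next position. An averaging argument shows that each such sensor is compatible with a fixed fraction of the slots. Together these facts give a perfect matching.

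**Lemma 4.8.** *From a feasible solution of any template's program, one can find in polynomial time a schedule and coefficients with $Q^+\ge\tau_0-O(\varepsilon)$ in every slot.*

### 4.3 The bounds cannot be improved

**Theorem 4.9.** *Fix a rational $\lambda\in(0,1)$ and $\varepsilon>0$. It is NP-hard to find a schedule with $\min_tF(A_t)\ge(\lambda+\varepsilon)F^*$. It is also NP-hard to find one with $\max_t\mathrm{Err}(A_t)\le(1/\lambda-\varepsilon)\mathrm{Err}^*$. Both statements hold with $m=n$ and a single target.*

In particular, without a lower bound on the noise share, neither objective has a constant-factor approximation unless P = NP.

## 5 Trading off Lifetime and Accuracy

An operator may prescribe the error and ask for the longest lifetime. Krause et al. (2008) note that their approximation guarantee need not survive a search over $k$. Theorem 4.2 does survive it, because merging $\lceil1/\lambda\rceil$ slots compensates for the extra noise.

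For $0<E<\|Z\|^2$, let $k^*$ be the largest number of slots in a schedule with at most $m$ sensors and error at most $E$ in every slot.

**Theorem 5.1.** *Fix $\varepsilon>0$.*

*(a) In polynomial time one can find a schedule with at least $\lfloor k^*/\lceil1/\lambda\rceil\rfloor$ slots, at most $m$ sensors, and error at most $(1+\varepsilon)E$ in every slot.*

*(b) For every fixed rational $\lambda\in(0,1)$, finding such a schedule with at least $(\lambda+\varepsilon)k^*$ slots is NP-hard, even if $m=n$.*

The loss in lifetime in (a) does not grow as $\varepsilon$ decreases.

## 6 Related Work

**Balanced scheduling.** Abrams et al. (2004) raised the balanced objective for coverage, and Krause et al. (2008) treated general monotone submodular functions. For that class, Ben Uziahu and Feige (2023) obtained $10/27$ without a sensor budget. Boehmer (2026) obtained $2/5$ without a budget and $1/3$ with one. The additive case has an approximation scheme (Woeginger, 1997). None of these results covers the example in Section 3.2. Rusu et al. (2017) study scheduling under a mean squared error requirement in every slot. The theorem of Marcus et al. (2015) gives spectrally balanced partitions, but requires vectors of small leverage.

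**Selecting one set.** Das and Kempe (2008) gave conditions under which variance reduction is submodular. Their later work (2011) implies a greedy guarantee of $1-e^{-\lambda}$ for one slot. Thiery and Ward (2022) treat matroid constraints, with a ratio of order $\lambda^2$ for small $\lambda$. Recent hardness results for selecting one set include Lin et al. (2026) and Bansal and Xu (2026). The relaxation (2) and its randomized rounding appear in sparse regression (Pilanci et al., 2015; Xie and Deng, 2020). The calculation in Section 3.1 is a form of Maurey's sampling argument.

**Techniques.** Removing big sensors follows eSPASS. Lemma 4.4 is inspired by the sunflower lemma (Erdős and Rado, 1960) and stable regularity (Malliaris and Shelah, 2014). We guess the eligible sets by the perceptron covering argument of Zhang (2002). Lemma 4.6 belongs to the iterated rounding tradition (Beck and Fiala, 1981; Bansal, 2019), and uses the sign argument from the proof of the S-lemma (Ben-Tal and Nemirovski, 2001). Halving as in Lemma 4.7 is used for dimension-free Tverberg theorems (Adiprasito et al., 2020). Our reduction borrows the use of color permutations from Feige et al. (2002).

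## 7 Conclusions

For Gaussian phenomena observed with independent noise, the noise share determines how well balanced placement and scheduling can be approximated. The optimal factors are $\lambda$ for variance reduction and $1/\lambda$ for error, up to an arbitrarily small loss and assuming P $\ne$ NP. It remains open to attain them with a practical running time, and to determine the lifetime ratio when $1/\lambda$ is not an integer.

## A Proofs

*Proof of Lemma 3.1.* Diagonalize $\Sigma_A$ in (1). Every eigenvalue $s\ge0$ satisfies
$$\frac{s}{1+s}\ge\lambda\cdot\frac{s}{\lambda+s},\qquad\frac1{1+s}\le\frac1\lambda\cdot\frac{\lambda}{\lambda+s}.\qquad\square$$

*Proof of Lemma 4.3.* Suppose first that $\tau\ge\|Z\|^2/2$. Scale $Z$, and $\tau$ with it, so that $\|Z\|^2-\tau=1$. Set $b_i=0$, $Z_0=Z$ and $\tau_0=-1$. Then $\max_uQ=-\mathrm{Err}_1$ and $\max_uQ^+=-\mathrm{Err}$. Hence (3) holds, and a solution has error at most $1+O(\varepsilon)$, as required.

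Otherwise scale so that $\tau=1/5$. Set $b_i=Z^\top v_i$, $Z_0=0$ and $\tau_0=\tau$. Now $\max_uQ=G$, $\max_uQ^+=F$, and $F(\{i\})=\|b_i\|^2$.

Call $i$ big if $\|b_i\|^2\ge\tau$. If there are at least $k$ big sensors, we are done. If there are $j<k$, give each its own slot. Delete $j$ slots of the promised schedule, including all those containing a big sensor. The deleted slots are nonempty, so the remaining $k-j$ slots use at most $m-j$ sensors. We may therefore assume that no sensor is big.

For any $A$, the maximizer of $Q(A,\cdot)$ satisfies $u_i=b_i-H^\top v_i$, where $H=H(A,u)$. Substitution gives
$$G(A)=\|H\|^2+\sum_{i\in A}\|u_i\|^2. \tag{4}$$
For every matrix $H'$ we have $-\|H'\|^2\le\|H\|^2-2\langle H,H'\rangle$. Use this in $Q(A\cup\{i\},\cdot)$ and maximize over each coefficient separately. This gives
$$G(A\cup\{i\})\le G(A)+\|b_i-H^\top v_i\|^2 .$$
If $G(A)<\tau$, the right side is at most $\tau+(2\sqrt\tau)^2=1$. Replace each $A_t^*$ by a minimal subset with $G\ge\tau$. Then $G(A_t^*)\le1$, and (4) gives (3). $\square$

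*Proof of Lemma 4.4.* Let $C=\lceil5/\eta^2\rceil$. We process a subfamily $X$ recursively. Let $\mu$ be the point of minimum norm in $\operatorname{conv}X$, and write $\bar\omega=\omega-\mu$, so that $\|\bar\omega\|\le2$.

Among the members satisfying (ii), repeatedly remove $C$-tuples whose vectors $\bar\omega$ have pairwise inner products at most $1/C$ in absolute value. The Gram matrix of such a tuple has operator norm at most $5$. Hence the tuple satisfies $\sum\bar\omega\bar\omega^\top\preceq5I$ and $\|\frac1C\sum\bar\omega\|^2\le5/C$. The union of the removed tuples, if nonempty, is one part satisfying (i)–(iii).

Among the remaining members satisfying (ii), take a maximal subfamily with the same pairwise bound. It has fewer than $C$ members, which we make singletons. Each other remaining member satisfying (ii) has inner product exceeding $1/C$ in absolute value with one of them. So it satisfies $|\langle e,\bar\omega\rangle|\ge1/(2C)$ for one of fewer than $C$ unit vectors $e$.

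Now consider a member violating (ii). Write $T_\mu^\top T_\mu=\sum_jp_je_je_j^\top$, with the $e_j$ orthonormal and $\sum_jp_j\le1$. Eigenvalues $p_j\le\eta^2/8$ contribute at most $\eta^2/2$ to $\|T_\mu\bar\omega\|^2$. Hence $|\langle e_j,\bar\omega\rangle|\ge\eta/\sqrt2\ge1/(2C)$ for one of the at most $2C$ other indices.

The unassigned members can thus be split into at most $6C$ pieces, each inside a halfspace $\langle e,\omega-\mu\rangle\ge1/(2C)$ with $\|e\|=1$. Recurse on each piece. Its minimum-norm point $\mu'$ lies in that halfspace. It also lies in $\operatorname{conv}X$, so $\langle\mu,\mu'-\mu\rangle\ge0$. Therefore
$$\|\mu'\|^2\ge\|\mu\|^2+1/(4C^2).$$
The recursion has depth at most $4C^2$ and branching at most $6C$, and each call creates at most $C$ parts. $\square$

*Proof of Lemma 4.5.* Fix the schedule and coefficients in (3), and put $H_t=H(A_t^*,u)$. Let $\eta$ be sufficiently small in terms of $\varepsilon$ and $\kappa$.

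**Forming groups.** Call a sensor heavy if $\|u_i\|>\varepsilon^2$. Each slot has at most $q$ heavy sensors. Number them, and write $z_{tp}=(v_{tp},b_{tp})$ and $u_{tp}$ for their data. Sort the slots into boundedly many classes, according to their number $\ell$ of heavy sensors and the values $\lfloor\|b_{tp}\|^2/\eta\rfloor$.

In each class, apply Lemma 4.4 to the points $\omega_t=(H_t,(v_{tp},b_{tp},u_{tp})_p)$. For a center $\mu=(H^\circ,(\nu_p^\circ,\beta_p^\circ,g_p^\circ)_p)$, put $M_p^\circ=H^\circ-\nu_p^\circ g_p^{\circ\top}$ and use the map
$$T_\mu\big(H,(v_p,b_p,u_p)_p\big)=\big(M_p^{\circ\top}v_p,\ \nu_p^{\circ\top}M_p^\circ b_p\big)_p .$$
The points and maps have norm $O(\sqrt q)$. After rescaling, the lemma gives (i)–(iii) with $O_\varepsilon(\eta)$ in place of $\eta$.

Let $J$ denote the current total number of parts. While some non-singleton part has fewer than $K(J)/\kappa^4$ slots, break it into singletons and update $J$. Each step removes a non-singleton part and increases $J$ by an amount bounded in terms of $J$, $\varepsilon$ and $\kappa$. So the final $J$ is bounded in terms of $\varepsilon$ and $\kappa$. The singletons become lone slots, and the other parts become crowds. In lone slots, redefine heavy sensors using the threshold $\varepsilon/K$.

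In each group, let $x$ record the actual assignment. Set $w_i=u_i$ for the group's light sensors and $w_i=0$ otherwise, and set $g_p=\operatorname{avg}_tu_{tp}$. For a lone slot, take its heavy sensors as the positions. Then $H=H_t$, and all constraints follow from (3) and the identity
$$2\langle b,u\rangle-\|u\|^2=\|b\|^2-\|u-b\|^2. \tag{5}$$

**Centers of a crowd.** Let $\zeta_p$ be the average of $z_{tp}$ over the $C$ slots in (iii). By (i) and (iii), each of $\zeta_p$, $\operatorname{avg}_tz_{tp}$, $g_p$ and $\operatorname{avg}_tH_t$ is within $O_\varepsilon(\eta)$ of the corresponding component of $\mu$. Also,
$$\operatorname{avg}_t(z_{tp}-\zeta_p)(z_{tp}-\zeta_p)^\top\preceq O_\varepsilon(\eta^2)I,$$
which gives (C3). Combining this with $\|AB\|\le\|A\|_{\rm op}\|B\|$ yields
$$\|\operatorname{avg}_tH_t-H\|=\Big\|\sum_p\operatorname{avg}_t(v_{tp}-\nu_p)u_{tp}^\top\Big\|=O_\varepsilon(\eta).$$
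Together with (3), this gives (C2). It also shows that $\|M_p-M_p^\circ\|=O_\varepsilon(\eta)$.

**Eligible sets.** Fix $p$. For every sensor $i$, let $f(i)$ be the left side of (C4) at our solution. By (ii) and the estimates above, $f(i)=O_\varepsilon(\eta^2)\le\kappa^2/4$ for every sensor actually in position $p$.

We can write $f(i)=\langle P,\phi_i\rangle$, where $\phi_i=(z_i-\zeta_p)(z_i-\zeta_p)^\top$ has norm at most $8$, and $\|P\|=O(1)$. Put $\gamma=\kappa^2/4$ and start from $\hat P=0$. While $|\langle P-\hat P,\phi_i\rangle|>\gamma$ for some $i$, add $\pm(\gamma/64)\phi_i$ to $\hat P$, using the sign of that inner product. Each step decreases $\|P-\hat P\|^2$ by at least $\gamma^2/64$. So the final $\hat P$ is described by $O(\kappa^{-4})$ signed sensor indices.

Let $s=\eta\lfloor\|b_{tp}\|^2/\eta\rfloor$, which is constant on the crowd, and define
$$I_p=\{i:\ \langle\hat P,\phi_i\rangle\le\kappa^2/2,\ \|b_i\|^2\ge s\}.$$
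This set contains the sensors actually in position $p$, and all its members have $f(i)\le\kappa^2$. Thus (C1) and (C4) hold.

**Value and enumeration.** Average the inequality $Q(A_t^*,u)\ge\tau_0$ over the crowd, and apply (5) to the heavy sensors. We have $\|b_{tp}\|^2\le s_p+\eta$. Convexity gives
$$\operatorname{avg}_t\|u_{tp}-b_{tp}\|^2\ge\|g_p-\beta_p\|^2-O_\varepsilon(\eta),\qquad\operatorname{avg}_t\|H_t\|^2\ge\|H\|^2-O_\varepsilon(\eta).$$
This proves (C5). The whole template is described by a bounded number of sensor indices, signs, integers at most $n$, and multiples of $\eta$ in $[0,1]$. We list all such descriptions that define templates. $\square$

*Proof of Lemma 4.6.* Start from $x'=x$. We never increase any of the potentials
$$\Psi_r(x')=\Big\|y_r+\sum_i(x'_{ir}-x_{ir})a_{ir}\Big\|^2+(1+\varepsilon)\sum_ix'_{ir}(1-x'_{ir})\|a_{ir}\|^2,$$
which proves the stated inequality.

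Suppose more than $15R^2/\varepsilon$ items are fractional. Then some $L=\lceil14/\varepsilon\rceil$ items all have positive weight in the same two roles, say $1$ and $2$. On these items we add $sz_i$ to $x'_{i1}$ and subtract it from $x'_{i2}$, for a direction $z\in\mathbb R^L$. We require that $\sum_iz_i=0$, that the functionals are preserved, and that $\Psi_1$ and $\Psi_2$ have derivative zero at $s=0$. These conditions define a subspace $W$ of dimension at least $L-7$. For $z\in W$, the change in $\Psi_r$ is $s^2B_r(z)$, where
$$B_r(z)=\Big\|\sum_iz_ia_{ir}\Big\|^2-(1+\varepsilon)\sum_iz_i^2\|a_{ir}\|^2 .$$

We claim that some nonzero $z\in W$ has $B_1(z)\le0$ and $B_2(z)\le0$. Any convex combination of $B_1$ and $B_2$ has the same form, with scaled and concatenated vectors. Suppose such a combination is positive definite on $W$. By a small perturbation, we may assume that its vectors are nonzero. The Gram matrix of the normalized vectors then has at least $L-7$ eigenvalues above $1+\varepsilon$. This is impossible, because it is positive semidefinite with trace $L\le(L-7)(1+\varepsilon)$.

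By the minimax theorem, there is a matrix $X\succeq0$ of trace one, with range in $W$, such that $\langle B_1,X\rangle\le0$ and $\langle B_2,X\rangle\le0$. Write $X=UU^\top$ with $U$ of full column rank, rotated so that $U^\top B_1U$ is diagonal. For a uniformly random sign vector $\sigma$, we always have $B_1(U\sigma)=\langle B_1,X\rangle$, while $\mathbb E\,B_2(U\sigma)=\langle B_2,X\rangle$. Some $z=U\sigma$ therefore proves the claim, and we find it by enumeration.

Move along $z$ until an entry of $x'$ becomes zero. The support shrinks at each step, so after polynomially many steps at most $15R^2/\varepsilon$ items are fractional. All column sums have been preserved. By integrality of bipartite flows, we can round the remaining items within their supports while keeping every integer column sum. $\square$

*Proof of Lemma 4.7.* We split recursively. For a node with item set $S'$ and $j$ slots, define
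$$c'=\frac1j\sum_{S'}c_i,\qquad V'=\frac1j\sum_{S'}\|a_i\|^2,\qquad h'=h+\frac1j\sum_{S'}a_i-\frac1N\sum_Sa_i .$$
If $j>1$, create two children with $j_1=\lceil j/2\rceil$ and $j_2=\lfloor j/2\rfloor$ slots. Apply Lemma 4.6 with $x_{ir}=j_r/j$, vectors $a_i/j_r$, offset $h'$, and the functionals with coefficients $c_i$ and $\|a_i\|^2$.

The final rounding affects $O(1/\varepsilon)$ items. So in passing to child $r$, the values $c'$ and $V'$ change by $O(\varepsilon/j_r)$, and the child's vector $h'_r$ satisfies
$$\|h'_r\|\le\sqrt{\|h'\|^2+(1+\varepsilon)V'\Big(\frac1{j_r}-\frac1j\Big)}+O(\varepsilon/j_r).$$
Since $j_r\le2j/3$, the numbers $1/j_r$ sum to at most $3$ along a root-to-leaf path. This proves the first two assertions, and shows that $V'\le V+O(\varepsilon)$ throughout.

The differences $1/j_r-1/j$ telescope to at most one. For nonnegative numbers, $\sqrt{(a+e)^2+b}\le\sqrt{a^2+b}+e$. Applying this repeatedly bounds the norm at a leaf by $\sqrt{\|h\|^2+V+O(\varepsilon)}+O(\varepsilon)$. Squaring finishes the proof. $\square$

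*Proof of Lemma 4.8.* In each group, for sensors with $x_{i0}>0$, put
$$u_i=w_i/x_{i0},\qquad a_i=v_iu_i^\top,\qquad c_i=2\langle b_i,u_i\rangle-\|u_i\|^2 .$$
Thus $\|a_i\|\le\delta$ and $|c_i|\le3\delta$. Let $\bar c=\frac1N\sum_ix_{i0}c_i$ and $V=\frac1N\sum_ix_{i0}\|a_i\|^2\le1$. With $\Gamma=\sum_p(s_p-\|g_p-\beta_p\|^2)$, constraint (C5) reads
$$\Gamma+\bar c-\|H\|^2\ge\tau_0-\varepsilon. \tag{6}$$

**Assigning sensors to groups.** The heavy sensors of lone slots are already assigned integrally, so set them aside. Apply Lemma 4.6 to the other sensors, with the following roles.

- Each group has a light role, with vectors $a_i/N$ and the functionals defining $\bar c$ and $V$. Its offset is $H$ for a lone slot and $0$ for a crowd.
- Each position of a crowd is a role, with vectors $(z_i-\zeta_p)(z_i-\zeta_p)^\top/N$ and offset $0$.
- One role, with zero vectors, takes the unused weight.

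There are at most $J(q+1)+1$ roles, so the final rounding affects at most $K$ sensors. The column sums in (C1) are preserved, and hence so is the budget. Let $S$ be the set of light sensors that a group receives.

**Lone slots.** Give the heavy sensor in position $p$ the coefficient $g_p$. Since $K\delta=\varepsilon$, the resulting slot $A$ satisfies
$$\sum_Sc_i\ge\bar c-O(\varepsilon),\qquad\sum_S\|a_i\|^2\ge V-O(\varepsilon),\qquad\|H(A,u)\|^2\le\|H\|^2+V+O(\varepsilon).$$
By (5) and (6), $Q^+(A,u)\ge\tau_0-O(\varepsilon)$.

**Light sensors in a crowd.** Since $N\ge K/\kappa^4$, rounding changes $\bar c$ and $V$ by $O(\kappa)$. Also, $e=\frac1N(\sum_Sa_i-\sum_ix_{i0}a_i)$ has norm at most $\sqrt{2/N}+K/N=O(\kappa)$. Apply Lemma 4.7 with $h=H+e$, and put
$$y_t^0=\sum_{S_t}a_i-\frac1N\sum_ix_{i0}a_i .$$
For every $t$, we obtain
$$\sum_{S_t}\big(c_i+\|a_i\|^2\big)-\|H+y_t^0\|^2\ge\bar c-\|H\|^2-O(\varepsilon). \tag{7}$$
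Moreover, $\|y_t^0\|=O(1)$ and $\operatorname{avg}_ty_t^0=e$.

**Heavy sensors in a crowd.** Position $p$ receives a set $U_p\subseteq I_p$ of exactly $N$ sensors. The rounding error for this role is $O(N^{-1/2}+K/N)=O(\kappa^2)$. By (C3),
$$\operatorname{avg}_{i\in U_p}(z_i-\zeta_p)(z_i-\zeta_p)^\top\preceq O(\kappa^2)I. \tag{8}$$
For $i\in U_p$, we now define
$$u_i=g_p+b_i-\beta_p,\qquad d_i=v_iu_i^\top-\nu_pg_p^\top=(v_i-\nu_p)u_i^\top+\nu_p(b_i-\beta_p)^\top .$$
Then $\|u_i\|\le3$ and $\|d_i\|\le4$. For any matrix $Y$,
$$|\langle Y,d_i\rangle|\le3\|Y^\top(v_i-\nu_p)\|+|\nu_p^\top Y(b_i-\beta_p)| .$$
Combining this with (8) and with (C4) gives, respectively,
$$\operatorname{avg}_{i\in U_p}\langle Y,d_i\rangle^2\le O(\kappa^2)\|Y\|^2,\qquad|\langle M_p,d_i\rangle|\le4\kappa. \tag{9}$$
The first bound implies $\|\operatorname{avg}_{i\in U_p}d_i\|=O(\kappa)$.

For $p=1,\dots,\ell$ in turn, we match $U_p$ to the slots. When $i$ is matched to $t$, we set $y_t^p=y_t^{p-1}+d_i$. Whatever perfect matchings are used, $\|y_t^p\|=O(q)$ and $\|\operatorname{avg}_ty_t^p\|=O(q\kappa)$. Call $t$ and $i\in U_p$ *compatible* if $\langle y_t^{p-1},d_i\rangle\le\varepsilon/q$.

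For fixed $i$, these inner products are at least $-O(q)$. Their average over $t$ is $O(q\kappa)$, which is at most $\varepsilon/(2q)$ for small $\kappa$. So $i$ is compatible with at least a fraction $\alpha=\Omega(\varepsilon/q^2)$ of the slots. For fixed $t$, (9) and Markov's inequality bound the fraction of incompatible sensors by $O(q^4\kappa^2/\varepsilon^2)$. This is at most $\alpha$ for small $\kappa$.

Hall's condition follows. A nonempty set of at most $(1-\alpha)N$ slots has at least $(1-\alpha)N$ neighbors, and a larger set is adjacent to every sensor. We choose a perfect matching of compatible pairs.

Suppose $i$ is matched to $t$. Since $H=M_p+\nu_pg_p^\top$,
$$\begin{aligned}\|H+y_t^p\|^2-\|H+y_t^{p-1}\|^2&=2\langle y_t^{p-1},d_i\rangle+2\langle M_p,d_i\rangle+\|v_iu_i^\top\|^2-\|\nu_pg_p^\top\|^2\\&\le\|v_iu_i^\top\|^2+2\varepsilon/q+8\kappa .\end{aligned}$$
The term $\|v_iu_i^\top\|^2$ is exactly what sensor $i$ adds to $Q^+-Q$. By (5), we also have $2\langle b_i,u_i\rangle-\|u_i\|^2\ge s_p-\|g_p-\beta_p\|^2$.

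The completed slot has $H(A_t,u)=H+y_t^\ell$. Summing over the positions and using (7), then (6), gives
$$Q^+(A_t,u)\ge\Gamma+\bar c-\|H\|^2-O(\varepsilon+q\kappa)\ge\tau_0-O(\varepsilon).\qquad\square$$

*Proof of Theorem 4.2.* Apply Lemma 4.3 and list the templates of Lemma 4.5. Find one whose program is feasible, and apply Lemma 4.8. Finally, rescale $\varepsilon$ by an absolute constant. $\square$

*Proof of Theorem 4.1.* Let $\tau^*$ be the maximum of $\min_tG(A_t)$ over schedules, and let $E_1=\|Z\|^2-\tau^*$. Lemma 3.1 gives $\tau^*\ge\lambda F^*$ and $E_1\le\mathrm{Err}^*/\lambda$.

Let $\beta$ be the $k$-th largest value of $\|Z^\top v_i\|^2$. By (1), $G(\{i\})\ge\|Z^\top v_i\|^2/2$ and $G(A)\le\sum_{i\in A}\|Z^\top v_i\|^2$. Every schedule has a slot that avoids the top $k-1$ sensors, so $\beta/2\le\tau^*\le n\beta$. If $\beta=0$, every schedule is optimal. Also, $\|Z\|^2/(1+n)\le E_1\le\|Z\|^2$.

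Try geometric grids of ratio $1+\varepsilon$ for $\tau$ and for $\|Z\|^2-\tau$ over these ranges. By Theorem 4.2, one run has $\min_tF(A_t)\ge(1-2\varepsilon)\tau^*$. Another has $\max_t\mathrm{Err}(A_t)\le(1+\varepsilon)^2E_1$; if $(1+\varepsilon)E_1\ge\|Z\|^2$, every schedule satisfies this. Since $F+\mathrm{Err}$ is constant, the best schedule found satisfies both bounds. Rescale $\varepsilon$. $\square$

*Proof of Theorem 4.9.* We use two published results.

- For some $\psi<1$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring properly colors at most a fraction $\psi$ of the edges (Feige et al., 2002).
- If a two-prover game has bounded answer sets and value bounded away from one, then the value of its $r$-fold parallel repetition is $2^{-\Omega(r)}$. The constant depends only on those two bounds (Raz, 1998).

**A labeling problem.** Given such a graph, choose a random vertex and two independent random edges incident to it. Each prover receives one edge and gives distinct colors to its endpoints. They win if they agree at the chosen vertex.

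Given strategies, color each vertex according to the second prover's answer on a random incident edge. An edge is properly colored whenever both its endpoints agree with the first prover's answer on that edge. So the expected fraction of improper edges is at most twice the losing probability. In the NO case, the value is therefore at most $(1+\psi)/2$.

For any fixed $\gamma>0$, repeating a constant number $r$ of times gives a $\Delta$-regular bipartite multigraph on $N$ vertices, with $\Delta=10^r$ and $k=6^r$ labels. Each edge $e$ has maps $\pi_{e,w}$ from the labels of its endpoints $w$ to $\{1,2,3\}^r$. It is satisfied when the two images agree. It is NP-hard to distinguish the following cases.

- YES: there are $k$ labelings, each satisfying all edges, that together give every vertex every label exactly once.
- NO: no labeling satisfies more than a fraction $\gamma$ of the edges.

In the YES case, the labelings come from permuting a proper coloring independently in each of the $r$ coordinates. Taking disjoint copies makes $N$ as large as we wish.

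**The sensors.** Fix a small rational $\eta>0$ and a rational $0<\alpha\le\eta$, and put $\rho=1-\lambda-\eta-\alpha^2>0$. Take orthonormal vectors $\mathbf e_0$, $\mathbf e_w$ for each vertex $w$, and $\mathbf e_{e,a}$ for each edge $e$ and image $a$. For each vertex $w$ and label $l$, create a sensor $i=(w,l)$ with noise variance $\lambda$ and
$$v_i=\alpha\mathbf e_0+v_i',\qquad v_i'=\sqrt\eta\,\mathbf e_w\pm\sqrt{\rho/\Delta}\sum_{e\ni w}\mathbf e_{e,\pi_{e,w}(l)} .$$
The sign records the side of $w$. Then $\|v_i\|^2=1-\lambda$, and all covariances are rational. Set $Z=\mathbf e_0$ and $m=n=kN$.

Gaussian conditioning gives $\mathrm{Err}(A)=1/(1+\alpha^2\Lambda(A))$, where
$$\Lambda(A)=\max_{u\in\mathbb R^A}\Big\{2\sum_iu_i-\lambda\sum_iu_i^2-\Big\|\sum_iu_iv_i'\Big\|^2\Big\}.$$
As in the proof of Lemma 4.3, every vector $h$ gives the bound
$$\Lambda(A)\le\|h\|^2+\frac1\lambda\sum_{i\in A}\big(1-\langle h,v_i'\rangle\big)^2. \tag{10}$$

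In the YES case, use each labeling as a slot, with all $u_i=1/(\lambda+\eta)$. The edge coordinates cancel, so every slot has
$$\Lambda(A_t)\ge N/(\lambda+\eta). \tag{11}$$

**The NO case.** We claim that, for $\gamma$ small in terms of $\eta$ and $\lambda$,
$$\Lambda(A)\le|A|+O(\eta/\lambda)N\qquad\text{whenever }|A|\le N/\lambda. \tag{12}$$
The set $A$ gives each vertex a list of labels. Let $N_L$ count the lists longer than $L$, so that $\sum_LN_L\le N/\lambda$. Since the harmonic series diverges, some integer $L\in[1/\eta,L_1]$ has $LN_L\le\eta N$, where $L_1$ depends only on $\eta$ and $\lambda$. Take $\gamma=\eta/L_1^3$.

Call a vertex *full* if its list is longer than $L$. Call an edge *bad* if it has a full endpoint, or if some pair of labels from its two lists satisfies it. Choosing labels at random from the lists shows that at most $\gamma L^2N\Delta/2$ bad edges have no full endpoint. Let $f_w$ be the fraction of bad edges at $w$. Then
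$$L\sum_wf_w\le2LN_L+\gamma L^3N\le3\eta N .$$

Put $s=\rho/(\rho+\lambda)$ and define $h$ as follows. For each full $w$, its $\mathbf e_w$-coordinate is $1/\sqrt\eta$. For each edge $e$ that is not bad, each endpoint $w$, and each image $a$ of a label in the list of $w$, its $\mathbf e_{e,a}$-coordinate is $\pm s/\sqrt{\rho\Delta}$, with the sign of $w$. The two endpoints have disjoint images, so this is consistent. All other coordinates are zero.

We have $\|h\|^2\le N_L/\eta+|A|s^2/\rho$, and $N_L/\eta\le\eta N$. Sensors at full vertices have $\langle h,v_i'\rangle=1$. A sensor at any other vertex $w$ has $\langle h,v_i'\rangle=s(1-f_w)$, so its squared term in (10) is at most $(1-s)^2+2f_w$. Hence
$$\Lambda(A)\le|A|\Big(\frac{s^2}\rho+\frac{(1-s)^2}\lambda\Big)+\eta N+\frac{6\eta N}\lambda .$$
The coefficient of $|A|$ equals $1/(\rho+\lambda)\le1/(1-2\eta)$, which proves (12).

**The gaps.** Every schedule has a slot with at most $N$ sensors. In the NO case, that slot has $\Lambda\le(1+O(\eta/\lambda))N$. We compare this with (11), taking $\eta$ small and then $N$ large.

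With $\alpha=\eta/N$, we have $F=(1-o(1))\alpha^2\Lambda$ at these two values of $\Lambda$. The gap in $F^*$ therefore approaches $\lambda$. With $\alpha=\eta$, we have $\mathrm{Err}=(1-o(1))/(\alpha^2\Lambda)$ at these values. The gap in $\mathrm{Err}^*$ therefore approaches $1/\lambda$. $\square$

*Proof of Theorem 5.1.* (a) Let $r=\lceil1/\lambda\rceil$, and merge the slots of an optimal schedule in batches of $r$. For a batch $A=A_1^*\cup\dots\cup A_r^*$,
$$\Sigma_A\succeq\frac1r\sum_{t=1}^r\Sigma_{A_t^*}/\lambda .$$
The function $\Sigma\mapsto\operatorname{tr}Z^\top(I+\Sigma)^{-1}Z$ is convex and decreasing on positive semidefinite matrices. So (1) gives $\mathrm{Err}_1(A)\le E$. Thus Theorem 4.2 applies with $\tau=\|Z\|^2-E$ and $k=\lfloor k^*/r\rfloor$, if this is positive. Run it for every $k\le m$, and return the longest schedule whose errors are at most $(1+\varepsilon)E$.

(b) Use the preceding reduction with $\alpha=\eta$ and $E=1/(1+\alpha^2N/(\lambda+\eta))$. In the YES case, $k^*\ge k$ by (11). In the NO case, any schedule with at least $(\lambda+\varepsilon)k$ slots has a slot with at most $N/(\lambda+\varepsilon)$ sensors. By (12), the error of that slot is at least $(1+\varepsilon/\lambda-o(1))E$, where $o(1)$ is arbitrarily small for small $\eta$ and then large $N$. Since $\lambda<1$, this exceeds $(1+\varepsilon)E$. An algorithm as in (b) would therefore distinguish the two cases. $\square$
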